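\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\menu}{\mathcal{D}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\err}{\mathrm{err}}

\title{A $\sqrt n$ Threshold for Fairness and Efficiency\\ with Locally I.I.D. Items and an Uncertain Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far beyond i.i.d.\ arrivals fairness and efficiency remain compatible in online fair division. Indivisible items arrive one at a time, and each must be given at once to one of $n$ additive agents. Zeng and Psomas showed that vanishing envy is compatible with Pareto efficiency when the items are i.i.d., but with no more than $1/n$-Pareto efficiency against a non-adaptive adversary. They asked what happens in between. We consider an adversary who may change the item distribution in every round, within a fixed finite menu of finitely supported distributions, provided that \emph{every group of $k$ agents sees an i.i.d.\ stream}. Their two results correspond to $k=n$ and $k=0$. Let $\alpha(n,k)$ be the best ex-ante Pareto approximation compatible with vanishing envy, when the number of items is large and known only up to a factor of four.

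Our main result is a lower bound on the loss: $\alpha(n,k)=O((k^2/n)^{1/4})$ for all $k\ge1$. Thus changes that no group of $o(\sqrt n)$ agents can detect cost a fair algorithm almost all of its efficiency. The scale $\sqrt n$ is optimal, since a simple algorithm gives $\alpha(n,k)\ge k/(k+2\sqrt n)$. We also prove that $\alpha(n,1)=\Theta(1/\sqrt n)$, and that $1-\alpha(n,k)=2^{-\Theta(k^2/n)}$ for $\sqrt n\le k<n$. For $2\le k\ll\sqrt n$ a polynomial gap remains between our bounds.
\end{abstract}

\section{Introduction}

Suppose that $T$ indivisible goods arrive over time, and that each must be handed irrevocably to one of $n$ agents with additive utilities. We would like the outcome to be \emph{fair}, in the sense that the largest envy between two agents is $o(T)$. This property is called vanishing envy~\cite{BKPP}. We would also like it to be \emph{efficient}. An outcome is $\alpha$-Pareto efficient if no reallocation makes every agent more than $1/\alpha$ times better off.

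Zeng and Psomas~\cite{ZP} showed that what can be achieved depends on how the values are generated. If the items' value vectors are i.i.d.\ from a known distribution, then vanishing envy, and even a stronger fairness guarantee, is compatible with exact Pareto efficiency. The agents may be arbitrarily correlated. If the values are chosen by a non-adaptive adversary, then vanishing envy rules out any approximation better than $1/n$, which is what a uniformly random allocation achieves. They proposed studying adversaries between these two.

Their positive result assumes that the joint distribution of all $n$ values never changes. In their hard instance, by contrast, each agent sees her own values change drastically. Neither covers a food bank whose recipients all have stable needs, while the pattern of who competes with whom shifts from month to month. Nor is the i.i.d.\ assumption easy to check: one can test whether the values of one agent, or of a few, are stationary, but the full distribution may have exponentially many outcomes. This leads to our question. \emph{If every $k$ agents see i.i.d.\ items, how large must $k$ be for fairness and efficiency to be compatible?}

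\subsection{Our Contributions}

Our adversary picks a possibly different distribution for each round, from a finite menu that does not depend on $T$. All distributions in the menu must have the same marginal on every set of $k$ agents. The algorithm knows $T$ up to a factor of four. We write $\alpha(n,k)$ for the best ex-ante Pareto approximation that an algorithm with vanishing envy can guarantee for large $T$. Section~\ref{sec:prelim} gives the definitions.

The answer to the question is $\sqrt n$. The bounds in Table~\ref{tab} imply that, as $n\to\infty$,
\[
\alpha(n,k)\to0\iff k=o(\sqrt n),\qquad\qquad \alpha(n,k)\to1\iff k=\omega(\sqrt n).
\]

Our main result (Theorem~\ref{thm:main}) is that $\alpha(n,k)=O((k^2/n)^{1/4})$ for $k\ge1$, and that $\alpha(n,1)=O(1/\sqrt n)$. It holds with only two distinct values, and even if the algorithm is told the current distribution. The agents are split into blocks of size $m$, and the blocks take turns being active. Most items have a high value for exactly one agent of the active block. On its own this would be visible to every agent. We prove a structural result (Theorem~\ref{thm:mask}): an $O(k^2/m)$ fraction of extra items hides the active block perfectly from any $k$ agents, however many blocks there are.

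Hiding is not enough, because a Pareto lower bound must improve \emph{every} agent. The extra items let agents strictly prefer their own bundles, and the algorithm can later spend this slack on a few favored agents. Our adversary responds by prolonging the phases in which the active agents do well. A potential argument shows that this increases the total length by at most a factor of two.

We complement the lower bound with an algorithm (Theorem~\ref{thm:alg}). It applies the rounding scheme of~\cite{ZP} to the current distribution, and uses no information about $T$. Its efficiency is at least $k/(k+2\sqrt n)$, which matches our lower bound for $k=1$. Above the threshold, its loss is $2^{-\Omega(k^2/n)}$. Our second lower bound (Theorem~\ref{thm:above}) shows that this rate is optimal up to the constant in the exponent. In particular, some efficiency is lost even if every $n-1$ agents see i.i.d.\ items.

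We do not determine the exact order of $\alpha(n,k)$ for $2\le k\ll\sqrt n$. There it lies between constant multiples of $(k^2/n)^{1/2}$ and $(k^2/n)^{1/4}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Setting & Impossible to beat & Achievable\\ \hline
$k=0$ (non-adaptive) & $1/n$ \cite{ZP} & $1/n$ \cite{BKPP,ZP}\\
$k=1$ & $O(1/\sqrt n)$ (Theorem~\ref{thm:main}) & $\Omega(1/\sqrt n)$ (Theorem~\ref{thm:alg})\\
$2\le k\le\sqrt n$ & $O((k^2/n)^{1/4})$ (Theorem~\ref{thm:main}) & $\Omega((k^2/n)^{1/2})$ (Theorem~\ref{thm:alg})\\
$\sqrt n\le k<n$ & $1-2^{-O(k^2/n)}$ (Theorem~\ref{thm:above}) & $1-2^{-\Omega(k^2/n)}$ (Theorem~\ref{thm:alg})\\
$k=n$ (i.i.d.\ items) & $1$ & $1$ \cite{ZP}
\end{tabular}
\caption{Ex-ante Pareto efficiency under vanishing envy, with $T$ known up to a factor of four.}\label{tab}
\end{table}

\subsection{Related Work and Roadmap}

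The closest work is~\cite{ZP}; see also the journal article~\cite{BKPPZ}. We take from it the rounding algorithm, and the idea of a lower bound in which agents take turns and those still waiting force equal shares. Halpern et al.~\cite{HPVX} sharpen the bounds on envy alone for several adversaries. Yang et al.~\cite{YLGK} give fairness and efficiency guarantees for nonstationary arrivals, with errors controlled by a total variation distance from the average distribution. Our restriction is of a different kind: two distributions can agree on every $n-1$ agents and have disjoint supports. Another line of work assumes that the agents' total values are known or predicted~\cite{GPT,BGGJ}. To our knowledge, the adversaries with $0<k<n$ have not been studied.

Our distributions for $k=1$ are variants of the examples showing that the offline price of fairness is $\Omega(\sqrt n)$~\cite{CKKK,BFT}. That loss is in utilitarian welfare; offline, with divisible goods, envy-freeness costs no Pareto efficiency~\cite{Varian}. Fixing marginals and leaving the correlation to an adversary is familiar in mechanism design and prophet inequalities~\cite{Carroll,CGLW}.

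The scale $\sqrt n$ comes from approximate inclusion-exclusion, due to Linial and Nisan~\cite{LN} and sharpened in~\cite{KLS,BCWZ}. The duality between polynomial approximation and distributions with equal $k$-wise marginals is developed in~\cite{BIVW}. These results compare the probability of one event under two distributions. For our main lower bound we construct a whole family of distributions that agree jointly, across all blocks.

\paragraph{Roadmap.} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:mask} proves the structural result, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

The agents are $\agents=\{1,\dots,n\}$, with $n\ge2$. Item $t$ has a value vector $(v_{1t},\dots,v_{nt})\in[0,1]^n$, and $v_i(S)=\sum_{t\in S}v_{it}$. We write $A_i^t$ for the bundle of agent $i$ after round $t$. Our examples use values larger than $1$; dividing them by a constant changes nothing.

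\paragraph{The Adversary.}
A \emph{menu} $\menu$ is a finite set of finitely supported distributions on $[0,1]^n$. We assume that each agent has positive expected value under some member of the menu. The menu is \emph{$k$-consistent} if its members have the same marginal on every set of at most $k$ agents.

The adversary first publishes a $k$-consistent menu, and the algorithm may depend on it. The adversary then sees the algorithm's code, but no random outcomes. She picks integers $L$ and $T$ with $L\le T\le4L$, and distributions $D_1,\dots,D_T\in\menu$. The algorithm is told $L$. In round $t$ it is told $D_t$, sees an independent item drawn from $D_t$, and allocates that item. The values of any $k$ agents are therefore i.i.d.\ over time. Announcing $D_t$ only strengthens our lower bounds, and Proposition~\ref{prop:blind} shows that the positive results do not need it.

\paragraph{Knowledge of $T$.}
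The adversary in the lower bound of~\cite{ZP} can end the instance early by sending worthless items. For $k\ge1$ such padding would violate consistency, so we let her stop at any time in $[L,4L]$. Our lower bounds rely on this freedom. Our algorithms ignore $L$.

\paragraph{Fairness and Efficiency.}
An algorithm has \emph{vanishing envy} if there is a function $f(L)=o(L)$ such that $\E[\max_{i,j}(v_i(A_j^T)-v_i(A_i^T))]\le f(L)$ for all choices of the adversary. Here $n$ and the menu are fixed. The algorithm does not know when the sequence ends, so for every sequence
\begin{equation}\label{eq:envy}
\E[v_i(A_j^t)]\le\E[v_i(A_i^t)]+f(L)\qquad\text{for all $i,j$ and all $t\in[L,4L]$.}
\end{equation}
Our lower bounds use only this consequence.

Let $u_i=\E[v_i(A_i^T)]$. A vector $y$ is \emph{feasible} if it lists the expected utilities of some randomized rule that allocates after seeing all $T$ items. For $\alpha\in(0,1]$, an algorithm is \emph{$\alpha$-Pareto efficient ex-ante} if, for all large enough $L$ and all choices of the adversary, no feasible $y$ has $y_i>u_i/\alpha$ for every $i$. We define $\alpha(n,k)$ as the supremum of those $\alpha$ for which every $k$-consistent menu admits such an algorithm with vanishing envy.

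An $n$-consistent menu is a single distribution, and the hard instances of~\cite{ZP} use a $0$-consistent menu of point masses. Their results thus give $\alpha(n,n)=1$ and $\alpha(n,0)=1/n$.

\paragraph{Polynomials.}
The Chebyshev polynomial $\Ch_k$ has degree $k$ and satisfies $\Ch_k(\cos\phi)=\cos k\phi$. Moreover, $\Ch_k'(1)=k^2$ and $\Ch_k(1+z)\ge1+k^2z$ for $z\ge0$. Let $\err(h,k)$ be the least uniform error with which a polynomial of degree at most $k$ approximates OR on $\{0,1\}^h$.

\begin{theorem}[Buhrman et al.~\cite{BCWZ}; see also \cite{deWolf}]\label{thm:or}
There are constants $c_1>0$ and $c_2\ge1$ such that, for all $h$ and $\varepsilon\in[2^{-h},1/3]$, the least degree of a polynomial approximating OR on $\{0,1\}^h$ within $\varepsilon$ is between $c_1\sqrt{h\log_2(1/\varepsilon)}$ and $c_2\sqrt{h\log_2(1/\varepsilon)}$.
\end{theorem}

It follows that, for $1\le k<h$,
\begin{equation}\label{eq:err}
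2^{-2-k^2/(c_1^2h)}\le\err(h,k)\le3\cdot2^{-k^2/(c_2^2h)}.
\end{equation}
Outside the range of Theorem~\ref{thm:or} this uses $2^{-h}\le\err(h,k)\le1$. The first of these inequalities holds because parity is orthogonal to all polynomials of degree less than $h$, and has correlation $\pm2^{-h}$ with OR.

\section{When Locally I.I.D. Items Suffice}\label{sec:alg}

For a distribution $D$, a fractional allocation assigns to each value vector $v$ shares $x_i(v)\ge0$ that sum to $1$. Let $x^D$ maximize the product of the utilities $\E_D[v_ix_i(v)]$, and call these utilities $u_i^D$. When $k\ge1$ they are positive, and they are unique by strict concavity of the logarithm.

Put $p(v)=\max_iv_i/u_i^D$. By the first-order conditions, $x^D_j(v)>0$ only if $v_j/u_j^D=p(v)$. Hence $\E_D[p(v)x_j^D(v)]=1$ for each $j$. This gives the two standard facts
\begin{equation}\label{eq:eg}
\E_D[v_ix_j^D(v)]\le u_i^D\quad\text{for all }i,j,\qquad\qquad\E_D\Big[\max_i\frac{v_i}{u_i^D}\Big]=n.
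\end{equation}

\begin{algorithm}[Rounding the current distribution]\label{alg}
In round $t$, give an item with value vector $v$ to agent $i$ with probability $x_i^{D_t}(v)$.
\end{algorithm}

Each round is efficient in isolation. The issue is how much the agents could gain by trading across rounds. Let $\Lambda(h,k)$ be the least $\Lambda\ge1$ such that $P(x\ne0)\le\Lambda\,Q(x\ne0)$ for all distributions $P,Q$ on $\{0,1\}^h$ with equal $k$-wise marginals. The next lemma is the argument of Linial and Nisan~\cite{LN}.

\begin{lemma}\label{lem:ie}
For $k\ge1$, we have $\Lambda(h,k)\le1+h/k^2$ and $1/\Lambda(h,k)\ge1-4\,\err(h,k)$.
\end{lemma}

\begin{proof}
Suppose that $q$ has degree at most $k$, that $q(0)=0$, and that $|q(x)-1|\le\varepsilon<1$ at all other points of $\{0,1\}^h$. Then
\[
(1-\varepsilon)P(x\ne0)\le\E_P[q]=\E_Q[q]\le(1+\varepsilon)Q(x\ne0),
\]
so $\Lambda(h,k)\le(1+\varepsilon)/(1-\varepsilon)$.

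The first claim is trivial for $h\le1$. For $h\ge2$, let $\tau=\Ch_k(\frac{h+1}{h-1})\ge1+\frac{2k^2}{h-1}$, and take $q(x)=1-\Ch_k\big(\frac{h+1-2\sum_i x_i}{h-1}\big)/\tau$. Then $\varepsilon=1/\tau$, and $\Lambda(h,k)\le1+2/(\tau-1)\le1+h/k^2$.

For the second claim we may assume $\err(h,k)<1/4$. Take a best approximation of OR and subtract its value at $0$. This gives $\varepsilon=2\,\err(h,k)$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $1\le k\le n$. On every $k$-consistent menu, Algorithm~\ref{alg} has expected maximum envy $O(\sqrt{T\log n})$, and every feasible $y$ satisfies
\[
\frac1n\sum_i\frac{y_i}{u_i}\le\min\Big\{1+\frac{2\sqrt n}{k},\ \Lambda(n,k)\Big\}.
\]
Consequently $\alpha(n,k)\ge k/(k+2\sqrt n)$ and $\alpha(n,k)\ge1-12\cdot2^{-k^2/(c_2^2n)}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:eg}, $v_i(A_j^T)-v_i(A_i^T)$ is a sum of independent variables in $[-1,1]$ with nonpositive means. Hoeffding's inequality and a union bound give the claim about envy.

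Fix $H\subseteq\agents$, weights $w_i\ge0$, and $D,D'\in\menu$. Apply the definition of $\Lambda$ to the bits $\mathbf 1\{w_iv_i>z\}$ for $i\in H$, and integrate over $z\ge0$. We get
\[
\E_D\big[\max_{i\in H}w_iv_i\big]\le\Lambda(|H|,k)\,\E_{D'}\big[\max_{i\in H}w_iv_i\big].
\]
Write $u_i^t=u_i^{D_t}$ and $\bar u_i=u_i/T=\frac1T\sum_tu_i^t$. By convexity, $1/\bar u_i\le\frac1T\sum_s1/u_i^s$. Using the last display with $D'=D_s$, and then~\eqref{eq:eg}, we obtain for every $t$
\begin{equation}\label{eq:subset}
\E_{D_t}\Big[\max_{i\in H}\frac{v_i}{\bar u_i}\Big]\le\frac1T\sum_s\E_{D_t}\Big[\max_{i\in H}\frac{v_i}{u_i^s}\Big]\le\Lambda(|H|,k)\,n.
\end{equation}
Each item goes to one agent, so every feasible $y$ satisfies
\begin{equation}\label{eq:dual}
\sum_i\frac{y_i}{u_i}\le\frac1T\sum_t\E_{D_t}\Big[\max_i\frac{v_i}{\bar u_i}\Big].
\end{equation}
Taking $H=\agents$ in~\eqref{eq:subset} bounds this by $\Lambda(n,k)\,n$.

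For the other bound we apply~\eqref{eq:subset} only to agents who are doing unusually well. Let $K=\sqrt n/k$ and $H_t=\{i:u_i^t>K\bar u_i\}$. An agent lies in $H_t$ in at most $T/K$ rounds, so the average of $|H_t|$ is at most $n/K$. Outside $H_t$ we have $v_i/\bar u_i\le Kv_i/u_i^t$. By~\eqref{eq:eg}, \eqref{eq:subset} and Lemma~\ref{lem:ie}, the right side of~\eqref{eq:dual} is at most
\[
Kn+\frac nT\sum_t\Big(1+\frac{|H_t|}{k^2}\Big)\le n\Big(K+1+\frac{n}{Kk^2}\Big)=n\Big(1+\frac{2\sqrt n}k\Big).
\]
Some ratio $y_i/u_i$ is at most the average. Together with Lemma~\ref{lem:ie} and~\eqref{eq:err}, this gives the bounds on $\alpha(n,k)$.
\end{proof}

Two complements are proved in the appendix. The first removes the announcements, and the second shows that the analysis is tight below the threshold.

\begin{proposition}\label{prop:blind}
The bounds on $\alpha(n,k)$ in Theorem~\ref{thm:alg} also hold if the algorithm knows the menu but is never told $D_t$.
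\end{proposition}

\begin{proposition}\label{prop:tight}
For $1\le k\le\sqrt n/4$, there is a $k$-consistent menu on which Algorithm~\ref{alg} is not $\alpha$-Pareto efficient ex-ante for any $\alpha>128k/\sqrt n$.
\end{proposition}

\section{Hiding the Active Block}\label{sec:mask}

Fix positive integers $r$ and $m\le n$. Form $B=\lfloor n/m\rfloor$ disjoint \emph{blocks} $S_1,\dots,S_B$ of $m$ agents each. The remaining agents, fewer than $m$ in number, are \emph{spare}. We describe an item by its set of \emph{fans}. Its fans value it at $r$, and all other agents value it at $1$.

Let $\pi_\ell$ be the distribution of an item whose only fan is a uniformly random member of $S_\ell$. A \emph{block menu} consists of distributions
\[
F_\ell=(1-\eta)\,\pi_\ell+\eta\,\nu_\ell,\qquad\ell=1,\dots,B,
\]
where each $\nu_\ell$ is a distribution over fan sets. We call an item \emph{private} if it was drawn from $\pi_\ell$, and a \emph{mask} if it was drawn from $\nu_\ell$.

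\paragraph{Warm-up: $k=1$.}
Let every mask in $F_\ell$ have the fan set $\agents\setminus S_\ell$, and let $\eta=1/(m+1)$. An agent in a block is then a fan with probability $1/(m+1)$, whether or not her block is $S_\ell$. The same is true of spare agents. So this menu is $1$-consistent. We call it the \emph{complement menu}.

Two agents can already tell its members apart. For general $k$ we need different masks.

\begin{theorem}\label{thm:mask}
For every $k\ge1$ there is a $k$-consistent block menu with $\eta=4k^2/(m+4k^2)$. In this menu spare agents are never fans, and any permutation of the agents that maps blocks to blocks permutes the $F_\ell$ accordingly.
\end{theorem}

Suppose that each agent of a block is a fan independently with probability $s$. Items with a single fan then appear as the derivative at $s=0$. What $k$ agents see is a polynomial of degree at most $k$ in $s$, and its derivative can be recovered from a few of its values. We use the classical formula behind Markov's inequality for polynomials.

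\begin{lemma}\label{lem:markov}
There are $s_0,\dots,s_k\in[0,1]$ and nonzero reals $w_0,\dots,w_k$ with $\sum_a|w_a|=2k^2$, such that $q'(0)=\sum_aw_aq(s_a)$ for every polynomial $q$ of degree at most $k$.
\end{lemma}

\begin{proof}
Let $s_a=(1-\cos(a\pi/k))/2$, so that $0=s_0<\dots<s_k=1$. Differentiating Lagrange's interpolation formula gives the identity, with
\[
w_0=-\sum_{b\ge1}\frac1{s_b},\qquad\qquad w_a=\frac1{s_a}\prod_{b\ge1,\ b\ne a}\frac{s_b}{s_b-s_a}\quad(a\ge1).
\]
The sign of $w_a$ is $(-1)^{a+1}$. The polynomial $q(s)=-\Ch_k(1-2s)$ has $q(s_a)=(-1)^{a+1}$. Hence $\sum_a|w_a|=q'(0)=2k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
For $s\in[0,1]$ and $\xi\in\{0,1\}^B$, let $Q_{s,\xi}$ make each agent of each block $S_b$ a fan independently with probability $s\xi_b$. Define $\nu_\ell$ as follows.
\begin{enumerate}
\item Draw $a\in\{0,\dots,k\}$ with probability $|w_a|/(2k^2)$.
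\item Set $\xi_\ell=1$ if $w_a<0$, and $\xi_\ell=0$ otherwise. Let the other $\xi_b$ be independent fair bits.
\item Draw the fan set from $Q_{s_a,\xi}$.
\end{enumerate}
This has the stated symmetry. Let $\nu$ be defined in the same way, except that $\xi_\ell$ is also an independent fair bit. Then $\nu$ does not depend on $\ell$.

Let $\varphi$ be a function of the fan set that depends on at most $k$ agents, and put $d_b=\sum_{j\in S_b}(\varphi(\{j\})-\varphi(\emptyset))$. The expectation of $\varphi$ under $Q_{s,\xi}$ is a polynomial in $s$ of degree at most $k$. Its derivative at $0$ is $\sum_b\xi_bd_b$. Let $q_1$ and $q_0$ be the averages of this polynomial over all $\xi$ with $\xi_\ell=1$ and with $\xi_\ell=0$, respectively. The other blocks cancel in the derivative of the difference, so $(q_1-q_0)'(0)=d_\ell$. By Lemma~\ref{lem:markov},
\[
\E_{\nu_\ell}[\varphi]-\E_\nu[\varphi]=-\sum_a\frac{w_a}{2k^2}\cdot\frac{q_1(s_a)-q_0(s_a)}2=-\frac{d_\ell}{4k^2}.
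\]
On the other hand, $\E_{\pi_\ell}[\varphi]=\varphi(\emptyset)+d_\ell/m$. Our choice of $\eta$ satisfies $(1-\eta)/m=\eta/(4k^2)$. Therefore
\[
\E_{F_\ell}[\varphi]=(1-\eta)\,\varphi(\emptyset)+\eta\,\E_\nu[\varphi],
\]
which does not depend on $\ell$.
\end{proof}

\section{When Locally I.I.D. Items Do Not Suffice}\label{sec:lb}

\subsection{Below the Threshold}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:prelim}, where $T$ is known up to a factor of four,
\[
\alpha(n,1)\le\frac{640}{\sqrt n}\qquad\text{and}\qquad\alpha(n,k)\le800\Big(\frac{k^2}n\Big)^{1/4}\quad\text{for all }1\le k\le n.
\]
Both bounds are witnessed by menus with only two distinct values.
\end{theorem}

We have not optimized the constants. Both bounds follow from one lemma.

\begin{lemma}\label{lem:phases}
Consider a block menu with $(r+1)m\le n/2$. Suppose that either
\begin{enumerate}
\item[(i)] it is the complement menu and $r=m$, or
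\item[(ii)] $\eta\le1/(2r^3)$.
\end{enumerate}
Then no algorithm with vanishing envy is $\alpha$-Pareto efficient ex-ante for any $\alpha>160/r$.
\end{lemma}

\begin{proof}
We may assume $r>160$. In both cases $\eta\le1/2$. Fix an algorithm with vanishing envy. Let $L$ be any multiple of $B$ large enough that $f:=f(L)\le L/(nr^2)$. The adversary plays phases $1,\dots,B$ in order, and uses $F_\ell$ throughout phase $\ell$. This is the \emph{own phase} of the agents in $S_\ell$. Spare agents have none.

We measure bundles with a reference valuation $g$. In case (i), $g$ is $r$ on masks and $1$ on private items. In case (ii), $g$ is $1$ on every item. In both cases:
\begin{itemize}
\item $v_i\le rg$ on all items, and $v_i\ge g$ on items outside the own phase of $i$;
\item the expected $g$-value of an item is at most $2$.
\end{itemize}
Let $g_i(t)=\E[g(A_i^t)]$ and $u_i(t)=\E[v_i(A_i^t)]$. Our potential is $M(t)=\max_ig_i(t)$, which is nondecreasing.

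\medskip\noindent\emph{Step 1: an agent's gain is controlled by the potential.}
Consider any schedule of phases, cut off at a time $t\in[L,4L]$, in which phase $1$ has length at least $L$. Let $\Delta_\ell$ be the increase of $M$ during phase $\ell$, and let it be $0$ if that phase has not begun. Then $\sum_\ell\Delta_\ell=M(t)$. Write $\Delta(i)=\Delta_\ell$ for $i\in S_\ell$, and $\Delta(i)=0$ for spare $i$.

In case (i), put $z_i=0$. In case (ii), let $z_i$ be $r$ times the expected number of masks that $i$ receives by time $t$. In both cases $\sum_iz_i\le t/(2r^2)$. Moreover, on the items that $i$ receives outside her own phase, her expected value exceeds the expected $g$-value by at most $z_i$.

Suppose that the own phase of $i$ starts just after time $s<t$. Up to time $s$ she values every item at least as much as $g$ does. If $s>0$ then $s\ge L$, and~\eqref{eq:envy} gives
\[
M(s)\le u_i(s)+f\le g_i(s)+z_i+f.
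\]
For $s=0$ this is trivial. At the end of her phase (or at time $t$, if it is cut off) we have $g_i\le M$. So the expected $g$-value that she receives during the phase is at most $\Delta(i)+z_i+f$, and those items are worth at most $r$ times as much to her. Adding the other phases gives
\begin{equation}\label{eq:gain}
u_i(t)\le g_i(t)+r\Delta(i)+e_i,\qquad\text{where }e_i=2rz_i+rf.
\end{equation}
This also holds for agents who have had no own phase. Note that $\sum_ie_i\le t/r+nrf\le2t/r$.

\medskip\noindent\emph{Step 2: the potential grows slowly.}
Let $j$ satisfy $g_j(t)=M(t)$. Agent $i$ values the bundle of $j$ at no less than its $g$-value, minus the $g$-value of the part that arrived in the own phase of $i$. Each phase is the own phase of $m$ agents. Summing~\eqref{eq:envy} over $i$, and then using~\eqref{eq:gain}, we get
\[
(n-m)M(t)\le\sum_iu_i(t)+nf\le2t+rmM(t)+\frac{2t}r+nf\le rmM(t)+4t.
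\]
Since $(r+1)m\le n/2$, it follows that
\begin{equation}\label{eq:level}
M(t)\le8t/n.
\end{equation}

\medskip\noindent\emph{Step 3: choosing the phase lengths.}
Let $L_1=L$, and let $L_\ell=L/B$ for $\ell\ge2$. The adversary ends phase $\ell$ at the first moment when its length $h$ is at least $L_\ell$ and $M$ has increased by at most $16h/n$ during the phase. The number $M(t)$ is determined by the algorithm's code, $L$, and $D_1,\dots,D_t$. So this rule defines a fixed sequence, and the adversary is non-adaptive.

We claim that all $B$ phases end by time $4L$. Otherwise, cut the schedule off at $t=4L$, and let $h_\ell$ be the length of phase $\ell$. If $h_\ell>L_\ell$, then the phase did not end at length $h_\ell-1$, so $\Delta_\ell>16(h_\ell-1)/n$. Thus $h_\ell\le L_\ell+n\Delta_\ell/16$ for every $\ell$. Summing and using~\eqref{eq:level} gives $t<2L+t/2$, a contradiction.

Let $T\in[L,4L]$ be the end of phase $B$. From now on all quantities refer to time $T$. Every phase has $h_\ell\ge L/B$ and $\Delta_\ell\le16h_\ell/n$.

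\medskip\noindent\emph{Step 4: improving every agent.}
Since $Bm\le n$ and $rm\le n/2$, for each $\ell$ we have
\[
M(T)\le\frac{32L}n\le\frac{32h_\ell}m\qquad\text{and}\qquad r\Delta_\ell\le\frac{8h_\ell}m.
\]
Put $e_i'=e_i$ for agents in blocks, and $e_i'=e_i+M(T)$ for spare agents. By~\eqref{eq:gain},
\[
u_i\le40h_\ell/m+e_i'\quad\text{for }i\in S_\ell,\qquad\qquad u_i\le e_i'\quad\text{for spare }i.
\]
Also $\sum_ie_i'\le2T/r+8mT/n\le6T/r$. Hence there is a probability vector $\lambda$ with $\lambda_i\ge re_i'/(6T)$ for all $i$.

Now reallocate the items, tossing a fair coin for each. On heads, give a private item to its fan, and a mask to anyone. On tails, give the item to an agent drawn from $\lambda$. Every value is at least $1$, so agent $i\in S_\ell$ has expected utility
\[
y_i\ge\frac{(1-\eta)\,rh_\ell}{2m}+\frac{\lambda_iT}2\ge\frac{rh_\ell}{4m}+\frac{re_i'}{12}\ge\frac r{160}\,u_i.
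\]
A spare agent has $y_i\ge re_i'/12\ge ru_i/12$. All $y_i$ are positive. So $y_i>u_i/\alpha$ for every $i$ whenever $\alpha>160/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=1$, use the complement menu with $r=m=\lfloor\sqrt n/2\rfloor$. For general $k$, use the menu of Theorem~\ref{thm:mask} with
\[
r=\big\lfloor(n/(32k^2))^{1/4}\big\rfloor,\qquad m=8k^2r^3.
\]
If $r=0$, the claimed bound exceeds $1$. Otherwise, in both cases $(r+1)m\le2rm\le n/2$, and in the second case $\eta\le4k^2/m=1/(2r^3)$. Apply Lemma~\ref{lem:phases}, and use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
\end{proof}

\subsection{Above the Threshold}

\begin{theorem}\label{thm:above}
There is an absolute constant $C$ such that, in the model of Section~\ref{sec:prelim},
\[
\alpha(n,k)\le1-2^{-C(1+k^2/n)}\qquad\text{for all }1\le k<n.
\]
\end{theorem}

We make the agents nearly identical, so that fairness forces them to receive nearly equal numbers of items. The adversary then slightly oversupplies one half of the agents, and later the other half.

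\begin{proof}
Split the agents into a set $U$ of size $a=\lfloor n/2\rfloor$ and its complement $V$. Note that $1/3\le a/n\le1/2$. For a small $\delta>0$ chosen below, a string $x\in\{0,1\}^n$ describes the item with
\[
v_i=1+2\delta x_i\quad(i\in U),\qquad\qquad v_i=1+\delta+2\delta x_i\quad(i\in V).
\]
Call it a \emph{$U$-item} if $x_U\ne0$ and $x_V=0$. The highest value for a $U$-item is attained in $U$, and exceeds all values in $V$ by $\delta$. For every other item, the highest value is attained only in $V$.

\medskip\noindent\emph{The menu.}
We first find distributions $P_+,P_-$ on $\{0,1\}^n$ with equal $k$-wise marginals such that
\[
8\theta:=P_+(U\text{-item})-P_-(U\text{-item})\ge2^{-O(1+k^2/n)}.
\]
Suppose that $k<a$. By linear programming duality, there is a function $\psi$ on $\{0,1\}^U$ that is orthogonal to all polynomials of degree at most $k$, with $\sum|\psi|=1$ and $\sum\psi\cdot\mathrm{OR}=\err(a,k)$. Let $P_+$ and $P_-$ be twice its positive and negative parts, with $x_V=0$. Then $8\theta=2\,\err(a,k)$, and~\eqref{eq:err} applies.

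Suppose instead that $a\le k<n$. Let $P_+$ and $P_-$ be uniform on the strings of odd and even parity, respectively. There are $2^{a-1}$ odd $U$-items and $2^{a-1}-1$ even ones. So $8\theta=2^{1-n}$, which suffices because $n\le9k^2/n$.

By averaging, we may assume that $P_\pm$ are invariant under permutations within $U$ and within $V$. Let $\rho$ be the mean of their two probabilities of a $U$-item. Define $F_\pm$ to draw from $P_\pm$ with probability $1/4$, to output the indicator string of $U$ with probability $a/n-\rho/4\in[1/12,1/2]$, and to output $0$ otherwise. The menu $\{F_+,F_-\}$ is $k$-consistent, and $F_\pm$ produces a $U$-item with probability $a/n\pm\theta$. Set $\delta=\theta/52$.

\medskip\noindent\emph{The loss in welfare.}
Fix an algorithm with vanishing envy, and take $L$ large enough that $f=f(L)\le\delta L/n$. Play $F_+$ for $L$ rounds and then $F_-$ for $L$ rounds, so that $T=2L$.

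Let $y^*$ be the utility vector obtained by giving each item to a uniformly random agent among those who value it most. Put $W=\sum_iy_i^*$. Under this rule $U$ receives $aT/n$ items in expectation, so by symmetry each agent receives $T/n$. Thus $y_i^*\le(1+3\delta)T/n$.

All values lie in $[1,1+3\delta]$. Averaging~\eqref{eq:envy} over $i$ at time $L$ shows that each agent $j$ then holds at most $(1+3\delta)L/n+f$ items in expectation. So $U$ holds at most $(a/n+2\delta)L$ items. In expectation, at least $(\theta-2\delta)L$ of the $U$-items therefore go to $V$, and
\begin{equation}\label{eq:loss}
\sum_iu_i\le W-\delta(\theta-2\delta)T/2.
\end{equation}
Averaging~\eqref{eq:envy} over $j$ at time $T$ gives $u_i\ge T/n-f\ge(1-\delta)T/n\ge(1-4\delta)y_i^*$.

\medskip\noindent\emph{Improving every agent.}
Let $\zeta=\theta^2/416$ and $d_i=(1+\zeta)u_i-(1-4\delta)y_i^*\ge0$. By~\eqref{eq:loss} and $W\le(1+3\delta)T\le2T$,
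\[
\sum_id_i\le(\zeta+4\delta)W-\delta(\theta-2\delta)T/2\le\big(4\delta+2\zeta+13\delta^2-\delta\theta/2\big)T=4\delta T.
\]
Choose a probability vector $\lambda$ with $\lambda_i\ge d_i/(4\delta T)$. Allocate each item by $\lambda$ with probability $4\delta$, and by the rule defining $y^*$ otherwise. Agent $i$ gets expected utility at least $(1-4\delta)y_i^*+d_i=(1+\zeta)u_i$, and $u_i>0$. Hence $\alpha(n,k)\le1/(1+\zeta)\le1-\theta^2/832$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:concl}

When the horizon is known only up to a constant factor, the compatibility of vanishing envy with efficiency extends well beyond i.i.d.\ items, but has a definite limit. It survives up to a factor $1-o(1)$ if groups of $\omega(\sqrt n)$ agents see i.i.d.\ items. If this is guaranteed only for groups of $o(\sqrt n)$ agents, then no constant approximation survives.

\paragraph{Open questions.}
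The first question is the exact order of $\alpha(n,k)$ for $2\le k\ll\sqrt n$. By Proposition~\ref{prop:tight}, beating $k/\sqrt n$ would require a different algorithm, perhaps one that saves slack in early rounds and spends it later. The second is what happens when $T$ is known exactly and envy is measured only at the end. An algorithm can then create envy and repair it afterwards, and our lower bounds do not apply.

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
We use Blackwell's approachability theorem~\cite{Blackwell}. Consider a repeated game with finite action sets and bounded random vector payoffs, and a closed convex set $\mathcal K$. Suppose that every mixed action of the opponent has a mixed response whose expected payoff lies in $\mathcal K$. Then there is a strategy, depending only on past realized payoffs, whose average payoff after $T$ rounds has expected distance $O(1/\sqrt T)$ from $\mathcal K$.

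Let $\Gamma$ be the union of the supports in $\menu$. The algorithm's actions are the maps $\Gamma\to\agents$, and the adversary's actions are the members of $\menu$. The payoff is the unit vector in $\mathbb R^{\Gamma\times\agents}$ that records the item and its recipient. For $P$ in the convex hull of $\menu$, let $J(P)_{v,i}=P(v)\,x_i^P(v)$. Let $\mathcal K$ be the closed convex hull of all the $J(P)$. The response $x^P$ to $P$ verifies Blackwell's condition.

The envy of $i$ for $j$, divided by $T$, is the positive part of a fixed linear function of the average payoff. By~\eqref{eq:eg} this linear function is nonpositive on $\mathcal K$. So the expected maximum envy is $O(\sqrt T)$, with a constant that depends on the menu.

The expected average payoff is within $o(1)$ of a finite mixture $\sum_s\omega_sJ(P_s)$. Hence $\frac1T\sum_tD_t$ is within $o(1)$ of $\bar P=\sum_s\omega_sP_s$, and $u_i/T$ is within $o(1)$ of $\bar u_i=\sum_s\omega_su_i^{P_s}$. The $P_s$ form a $k$-consistent menu. The proof of Theorem~\ref{thm:alg}, with the weights $\omega_s$ in place of $1/T$, gives
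\[
\E_{\bar P}\big[\max_iv_i/\bar u_i\big]\le n\min\{1+2\sqrt n/k,\ \Lambda(n,k)\}.
\]
By~\eqref{eq:eg}, $\bar u_i\ge\E[v_i]/n$, which is a positive constant determined by the menu. So the same bound holds up to $o(1)$ for the actual distributions and utilities, uniformly over sequences. Now apply~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Use the menu of Theorem~\ref{thm:mask} with $r=\lfloor\sqrt n/(4k)\rfloor$ and $m=4k^2r$. Then $rm\le n/2$ and $\eta=1/(r+1)$. Play each $F_\ell$ for $h$ rounds, with $T=L=Bh$.

In a given round, let $W$ be the total expected utility, and let $\mu$ be the largest probability with which an agent receives the item. All values are at least $1$, so~\eqref{eq:eg} gives $n\mu\le W$. Private items given to non-fans contribute at most $1$ to $W$. Masks contribute at most $r\eta\le1$. Private items given to their fans contribute at most $rm\mu\le W/2$. Hence $W\le4$ and $\mu\le4/n$.

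By symmetry and the uniqueness of $u^D$, all agents in blocks have the same total utility, which is at most $4T/(Bm)=4h/m$. A spare agent has utility at most $4T/n$.

Now toss a fair coin for each item. On heads, give a private item to its fan. On tails, give the item to a uniformly random spare agent, if there is one. Allocate the remaining items arbitrarily. An agent in a block gets at least $rh/(4m)$, and a spare agent gets at least $T/(2m)\ge rT/n$. So every agent gains a factor of at least $r/16\ge\sqrt n/(128k)$.
\end{proof}

\end{document}
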